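# Exact Approximation Thresholds for Coverage Load Balancing with Submodular Penalties on a Fixed Number of Machines, Unless NP Has Subexponential Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study submodular load balancing with submodular penalties for explicitly given loads. Every element needs at most $r$ resources, and a machine pays once for each resource that its elements need. For fixed $m$ and $r$, and assuming that NP has no subexponential-time algorithms, we determine the best polynomial-time approximation ratio on $m$ machines in two settings. Under the heterogeneous setting, it equals the gap $\Gamma(m,r)$ of a strengthened Lovász relaxation. This gap is $1/(1-(1-1/m)^m)$ for $r=1$, a case that includes unrelated machines with submodular rejection, and it lies between $\Omega(m/\log m)$ and $m+1$ for $r\ge2$. Under the homogeneous setting with unit resource weights and $r\ge 2$, the best ratio is $m$ times the least load of an $r$-wise intersecting family on $m$ points. In particular, for distributing the edges of a graph over $k^2+k+1$ machines ($k\ge2$), the best ratio is $k+1$ if and only if a projective plane of order $k$ exists.

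**Keywords:** load balancing; coverage function; submodular penalties; hardness of approximation; intersecting family

## 1. Introduction

Load balancing asks for an assignment of $n$ elements to $m$ machines that makes the largest load small. For additive loads, the subject goes back to Graham [1]. On unrelated machines, Horowitz and Sahni [2] gave an approximation scheme for fixed $m$, and Lenstra et al. [3] gave a 2-approximation for arbitrary $m$. Bartal et al. [4] allowed elements to be rejected at a price.

Submodular loads are much harder. Svitkina and Fleischer [5] showed that the best ratio achievable with polynomially many value queries is $\Theta(\sqrt{n/\log n})$, and Wei et al. [6] showed that it is $m$ when $m$ is small. Liu, Xing and Li [7] added a submodular rejection penalty. They obtained the ratio $m+1$ for heterogeneous loads and $\min\{m,\lceil n/m\rceil+1\}$ for homogeneous loads. They concluded that better algorithms for applications must come from restricted classes of functions. The lower bounds behind this conclusion hide the load function in an oracle, so they do not say what is possible for a class of functions given explicitly.

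We answer this question for coverage loads. An element is a task that needs at most $r$ resources, such as files or vertices of a graph, and a machine must store all resources needed by its tasks. For $r=2$, this is edge partitioning with the goal of minimizing the largest memory use. A well-known method ignores the structure of the input and copies every resource to a set of machines taken from a fixed intersecting family. Yakunin et al. [8] and Maheri et al. [9] give recent input-independent constructions. The underlying extremal problem was studied for quorum systems by Naor and Wool [10] and for covering designs by Mills [11]. These works leave open whether an algorithm that inspects the input can achieve a better approximation ratio.

Several hardness results are close to ours. Dobzinski and Vondrák [12] converted oracle lower bounds for submodular maximization into computational ones, using functions built from codes. Kumar et al. [13] showed that linear programming is optimal for strict monotone covering problems with a single linear objective, and Mizutani [14] obtained the tight ratio $m/2$ for the sum of the loads. Both rely on the Unique Games Conjecture, a proof of which has been announced [15]. For the maximum load, one also needs a global expansion property, since otherwise different regions of the instance can go to different machines. Bansal and Khot [16] obtained such a property from a strengthened Unique Games Conjecture. Manurangsi [17] obtained one from the Small Set Expansion Hypothesis, and his result gives hardness $2-\varepsilon$ for two machines. Under the same hypothesis, Ghoshal and Lee [18] lifted integrality gaps for Boolean constraint satisfaction with a global constraint.

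Our only complexity assumption is $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, where $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Table 1 lists the results. In the homogeneous unit-weight setting, no polynomial-time algorithm improves on the ratio of the input-independent method. For $r\ge m$, the ratio $m$ of [7] is optimal even for explicit loads.

**Table 1.** Approximation thresholds for fixed $m\ge2$ and $r$, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.

| Setting | Case | Threshold |
|---|---|---|
| Heterogeneous | every $r$ | $\Gamma(m,r)$ (Definition 3) |
| Heterogeneous | $r=1$, or additive loads | $1/(1-(1-1/m)^m)$ |
| Heterogeneous | $r\ge2$ | between $\Omega(m/\log m)$ and $m+1$ |
| Homogeneous, unit weights | $r\ge2$ | $m\lambda(m,r)$ (Definition 4), asymptotic to $m^{1-1/r}$ as $m\to\infty$ |
| Homogeneous, unit weights | $r=2$, $m=k^2+k+1$, $k\ge 2$ | $k+1$ if a projective plane of order $k$ exists, and larger otherwise |
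| Homogeneous, unit weights | $r\ge m$ | $m$ |

All lower bounds come from one reduction from the bipartite expansion problem of Khot and Saket [19]. It borrows the product construction of Raghavendra et al. [20], wildcard symbols in the spirit of Khot and Regev [21], and the sequential coupling method of Marton [22]. The passage from a gap instance to a matching algorithm and lower bound follows the plan of [13].

Section 2 gives the definitions, and Section 3 presents the reduction. Sections 4 and 5 treat the heterogeneous and homogeneous settings. Section 6 lists open questions.

## 2. Preliminaries

Let $V$ be a set of $n$ elements and let $[m]=\{1,\dots,m\}$ be the set of machines. A solution is a partition $(A_1,\dots,A_m,R)$ of $V$. Its value is $\max_i f_i(A_i)+\pi(R)$, and OPT is the least value.

The penalty $\pi$ is a polymatroid function, that is, normalized, nondecreasing and submodular. It is given by a value oracle, and all data are rational. Its Lovász extension
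$$\hat\pi(z)=\int_0^\infty\pi(\{v:z(v)>s\})\,ds$$
is convex, nondecreasing and positively homogeneous on $\mathbb R^V_{\ge0}$.

**Definition 1.** An instance has *width* $r$ if the input lists a set $X$ of resources, weights $w_i(a)\ge0$, and a tuple $(a_1(v),\dots,a_r(v))\in X^r$ for every element $v$, and
$$f_i(A)=\sum_{a\in\{a_j(v)\,:\,v\in A,\ j\in[r]\}}w_i(a).$$
Tuples may contain repetitions. A machine *holds* a resource if one of its elements needs it. A function of this form, with any width, is a *coverage function*.

In the heterogeneous setting we also allow an initial load $b_i\ge0$ on machine $i$, and *forbidden pairs* $(a,i)$, meaning that $i$ may not hold $a$. This does not change the approximability. For a sufficiently large $M$, a forbidden pair is simulated by the weight $M$. An initial load is simulated by a new resource of weight $b_i$ on machine $i$ and $M$ elsewhere, needed by one new element whose rejection adds $M$ to the penalty.

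**Definition 2.** A class of instances has *threshold* $\rho$ if, for every $\varepsilon>0$, it has a deterministic polynomial-time $(\rho+\varepsilon)$-approximation algorithm, and has no such $(\rho-\varepsilon)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

Throughout, $m$, $r$ and $\varepsilon$ are constants. The *density* of a subset of a finite set is its relative size.

In the problem $\mathrm{BE}(\beta,\tau,\gamma)$, we are given a bipartite graph with sides $U$ and $W$ and must distinguish two cases, where $N(\cdot)$ denotes the neighborhood.

- **Yes:** some $P\subseteq U$ of density at least $\beta$ has $|N(P)|\le\gamma|W|$.
- **No:** every $S\subseteq U$ of density at least $\tau\beta$ has $|N(S)|\ge(1-\gamma)|W|$.

**Lemma 1** (Khot and Saket [19])**.** *Fix $\tau,\gamma>0$. If $\mathrm{BE}(\beta,\tau,\gamma)$ can be solved in polynomial time for every constant $\beta\in(0,1]$, then $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

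## 3. Hiding a Partition

In this section, we show that a hypergraph that almost splits into $q$ equal pieces is hard to distinguish from one in which any $r$ large sets span an edge.

**Theorem 1.** *Let $q,r\ge2$ and $0<\eta<1$. There are $\tau,\gamma>0$ such that, for every constant $\beta$, an instance of $\mathrm{BE}(\beta,\tau,\gamma)$ can be transformed in polynomial time into a set $\Omega$ with $|\Omega|\ge1/\eta$, an action on $\Omega$ of the permutations of $[q]$, and a set $H\subseteq\Omega^r$, with the following properties.*

1. *In the Yes case, all but an $\eta$ fraction of the points $\omega\in\Omega$ can be given a color $\chi(\omega)\in[q]$ so that the colored entries of each tuple in $H$ have the same color. Moreover, for every permutation $\sigma$ and every colored $\omega$, the point $\sigma\omega$ has color $\sigma(\chi(\omega))$. In particular, each color class has density at most $1/q$.*
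2. *In the No case, $H$ meets $B_1\times\dots\times B_r$ whenever $B_1,\dots,B_r\subseteq\Omega$ have density at least $\eta$.*

We first describe the construction. Set
$$K=\lceil 3/\eta\rceil,\qquad s=\lceil300K^3r\ln(2/\eta)\rceil,\qquad t=rs,\qquad \zeta=\frac{\eta}{8r},$$
$$\gamma=\frac{\eta}{8t},\qquad \tau=\frac{\zeta}{4r^2(1+\ln(3/\eta))},\qquad d=\left\lceil\frac{\ln(3/\eta)}{\beta}\right\rceil .$$
Only $d$ depends on $\beta$.

A *letter* is a triple $(u,c,k)\in\Sigma=U\times[q]\times[K]$, with vertex $u$ and color $c$. It is *starred* if $k=1$. The $K$ letters with the same $(u,c)$ form a *cell*. Two letters are *compatible* if they lie in the same cell or are both starred.

Let $\Omega=\Sigma^d\times W^t$. A permutation of $[q]$ acts on the colors of all $d$ letters. A tuple $\psi\in W^t$ *hits* a letter if some entry of $\psi$ is adjacent to the vertex of that letter. Two points $(y,\psi)$ and $(y',\psi')$ are *linked* if, for every $i\in[d]$,

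- $y_i$ and $y'_i$ are compatible, or
- $\psi$ hits $y'_i$ and $\psi'$ hits $y_i$.

Let $H$ consist of the $r$-tuples in which the entries in any two different positions are linked. Since $d$ and $t$ are constants, the construction takes polynomial time, and $|\Omega|\ge K\ge1/\eta$.

Let $\nu$ be the uniform distribution on $\Sigma$, and let $D(p\|\nu)=\sum_a p(a)\ln(p(a)/\nu(a))$.

**Lemma 2.** *Any distributions $p_1,\dots,p_r$ on $\Sigma$ can be coupled, together with an event called the flag, so that:*

1. *outside the flag, the $r$ letters are pairwise compatible;*
2. *conditioned on the flag, the letters are independent;*
3. *the flag has probability at most $74K^3\sum_jD(p_j\|\nu)$.*

**Proof.** Put $\theta=1/(2K)$. Call a cell *regular* if $|p_j(a)/\nu(a)-1|\le\theta$ for all $j$ and all its letters $a$. Let $E$ be the union of the other cells, and let $\varphi=\max_jp_j(E)$.

On a regular cell $C$, each $p_j$ has mass at least $(1-\theta)\nu(C)$. Its unstarred mass there is at most
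$$(1+\theta)(1-1/K)\nu(C)\le(1-\theta)\nu(C).$$
From each $p_j$, remove mass exactly $(1-\theta)\nu(C)$ on $C$, including all unstarred mass, and couple the removed parts arbitrarily. Do this for every regular cell.

The remaining measures have a common total mass $M_0\ge\varphi$. Each has starred mass at least $M_0-\varphi$, because all that remains outside $E$ is starred. Remove that much starred mass from each, and couple these parts arbitrarily. Finally, couple the remainders, each of mass $\varphi$, independently, and let this last part be the flag. This gives the first two properties.

Let $h=\sum_j\sum_a(\sqrt{p_j(a)}-\sqrt{\nu(a)})^2$. The standard comparison of Hellinger distance and relative entropy gives $h\le\sum_jD(p_j\|\nu)$. If $|p_j(a)/\nu(a)-1|>\theta$, then $(\sqrt{p_j(a)}-\sqrt{\nu(a)})^2\ge\theta^2\nu(a)/9$. Hence $\nu(E)\le9Kh/\theta^2=36K^3h$. Since $p_j(a)\le2\nu(a)+2(\sqrt{p_j(a)}-\sqrt{\nu(a)})^2$, we obtain $\varphi\le72K^3h+2h\le74K^3h$. □

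**Proof of Theorem 1.** *Yes case.* We color a point $(y,\psi)$ if no entry of $\psi$ lies in $N(P)$, some letter of $y$ has its vertex in $P$, and the first such letter is unstarred. The point receives the color of that letter. The uncolored points have density at most
$$t\gamma+(1-\beta)^d+1/K\le\eta/8+\eta/3+\eta/3<\eta,$$
and the coloring commutes with permutations.

Let $(y,\psi)$ and $(y',\psi')$ be colored and linked. Let $i$ be the first position where either word has a vertex in $P$, say $y$ does. Then $y_i$ is unstarred, and $\psi'$ does not hit it. So $y'_i$ lies in the cell of $y_i$, and the two points have the same color.

*No case.* For $y\in\Sigma^d$, let $B_j(y)=\{\psi:(y,\psi)\in B_j\}$. Let $Y_j$ be the set of words $y$ for which $B_j(y)$ has density at least $\eta/2$. Then $Y_j$ has density at least $\eta/2$.

We generate random words $y^1,\dots,y^r$ one position at a time. Let $p_{j,i}$ be the law of the $i$th letter of a uniform word of $Y_j$, conditioned on the prefix $y^j_{<i}$. At step $i$, draw $y_i^1,\dots,y_i^r$ and a flag from the coupling of Lemma 2 for $p_{1,i},\dots,p_{r,i}$. At every step, the law of the next letter of $y^j$ given the whole history depends only on the prefix of $y^j$. Consequently:

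(∗) Given all letters and flags of steps $1,\dots,i$, the word $y^j$ is uniform among the words of $Y_j$ that extend $y^j_{\le i}$.

We exclude three events, each of probability at most $1/4$.

*(a) More than $s$ steps are flagged.* By the chain rule for relative entropy,
$$\sum_{i=1}^d\mathbb E\,D(p_{j,i}\|\nu)=\ln\frac{|\Sigma|^d}{|Y_j|}\le\ln\frac2\eta .$$
The expected number of flags is therefore at most $74K^3r\ln(2/\eta)\le s/4$, and Markov's inequality applies.

*(b) Some $y^j$ has a thin prefix.* A prefix is *thin* for $j$ if less than a $\zeta$ fraction of its extensions lie in $Y_j$. The minimal thin prefixes have disjoint sets of extensions. So a uniform word of $Y_j$ has a thin prefix with probability at most $2\zeta/\eta=1/(4r)$. We also note that
$$p_{j,i}\le\nu/\zeta\quad\text{if }y^j_{<i}\text{ is not thin for } j.\tag{1}$$

Before stating the third event, we describe how $\psi^j\in B_j(y^j)$ is chosen. Let $F\subseteq W^l$, with $l\ge1$, have density $\delta\ge2\gamma$. Call $w\in W$ *heavy* if the section $F_w=\{\psi:(w,\psi)\in F\}$ has density at least $\delta-2\gamma$. By averaging, the heavy vertices have density at least $2\gamma$. Let $E(F)\subseteq U$ be the set of vertices with no heavy neighbor. Then $|N(E(F))|\le(1-2\gamma)|W|$, so the No case gives
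$$|E(F)|<\tau\beta|U|.\tag{2}$$

Fix $j$. Its *targets* are the letters $y_i^k$ with $k\ne j$ and $i$ among the first $s$ flagged steps, in lexicographic order of $(i,k)$. There are fewer than $t$ targets. Start with $F=B_j(y^j)$ and process the targets in order. If the vertex of the current target lies in $E(F)$, the procedure *fails* and stops. Otherwise, take its first heavy neighbor $w$, in a fixed order of $W$, as the next entry of $\psi^j$, and replace $F$ by $F_w$.

The density of $F$ always remains at least $\eta/2-2t\gamma=\eta/4$. So if there is no failure, the chosen entries extend to a tuple $\psi^j\in B_j(y^j)$ that hits all targets.

*(c) For some $j$, the procedure fails at a target $y_i^k$ whose prefix $y^k_{<i}$ is not thin for $k$.* Fix $j$, $i$ and $k\neq j$, and condition on a history before step $i$ in which $y^k_{<i}$ is not thin. Let $\varphi$ be the probability that step $i$ is flagged. If $\varphi>0$, let $p'$ be the law of $y_i^k$ given the flag. Then $\varphi p'\le p_{k,i}\le\nu/\zeta$ by (1).

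Given the flag, whether the target $y_i^k$ is reached, and the set $F$ at that moment, are determined by $y^j$ and the letters $y_i^l$ with $l\ne k$. By Lemma 2 and (∗), the letter $y_i^k$ is independent of these data given the flag. By (2), the probability that step $i$ is flagged and the procedure fails at $y_i^k$ is thus at most $\tau\beta/\zeta$. Summing over $j$, $i$ and $k$ gives at most
$$\frac{r^2d\tau\beta}{\zeta}\le\frac{r^2(1+\ln(3/\eta))\tau}{\zeta}=\frac14 .$$

Some outcome therefore avoids (a), (b) and (c), and it gives points $(y^j,\psi^j)\in B_j$. At an unflagged position, their letters are pairwise compatible. At a flagged position, each $\psi^j$ hits the letters of all the other words. So the points form a tuple of $H$. □

## 4. Heterogeneous Setting

In this section, we introduce a relaxation and its gap. We then show that the gap is the threshold, and estimate it.

A *placement* $\mu$ gives each resource $a$ a distribution $\mu_a$ on sets $S\subseteq[m]$ that contain no machine forbidden for $a$. Put
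$$g_a(T)=\Pr_{S\sim\mu_a}[S\cap T\ne\emptyset],\qquad L(\mu)=\max_i\Big(b_i+\sum_aw_i(a)g_a(\{i\})\Big).$$
Let LP be the optimal value of the following program over placements $\mu$ and vectors $x,z\ge0$:
$$\begin{aligned}\min\quad&L(\mu)+\hat\pi(z)\\ \text{s.t.}\quad&z(v)+\sum_{i=1}^mx_i(v)=1,&&v\in V,\\&\sum_{i\in T}x_i(v)\le g_{a_j(v)}(T),&&v\in V,\ j\in[r],\ T\subseteq[m].\end{aligned}\tag{3}$$
Keeping only the constraints with $|T|=1$ gives the Lovász relaxation used in [7]. For fixed $m$, the ellipsoid method finds a rational optimal solution of (3) in polynomial time.

An element $v$ is *unsafe* for $\mu$ if there are sets $S_j$ in the support of $\mu_{a_j(v)}$, for $j\in[r]$, with $S_1\cap\dots\cap S_r=\emptyset$. Let $\mathrm{un}(\mu)$ be the set of unsafe elements, and let
$$\mathrm{MIX}=\min_\mu\big(L(\mu)+\pi(\mathrm{un}(\mu))\big).$$
Placements consisting of point masses show that $\mathrm{MIX}\le\mathrm{OPT}$ and $\mathrm{LP}\le\mathrm{OPT}$. We use MIX in place of OPT to discount gaps caused by a few heavy resources, which an algorithm can guess.

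**Definition 3.** $\Gamma(m,r)$ is the least number $\Gamma$ such that $\mathrm{MIX}\le\Gamma\cdot\mathrm{LP}$ for all instances of width $r$ on $m$ machines.

The rounding of [7] shows that $\Gamma(m,r)\le m+1$. Indeed, if each $a$ is placed on $\{i:g_a(\{i\})\ge1/(m+1)\}$, then every unsafe element has $z(v)\ge1/(m+1)$.

**Lemma 3.** *For every $\varepsilon>0$ there is an integer $q=q(m,\varepsilon)$ with the following property. Any feasible solution of (3) can be changed in polynomial time into one in which all $\mu_a(S)$ are multiples of $1/q$, increasing its value by a factor of at most $1+\varepsilon$.*

**Proof.** Choose a rational $\theta\in(0,2^{-m}]$ with $(1+4^m\theta)^3\le1+\varepsilon$. Put $\kappa=\theta^2/2$, $\delta=\kappa/(4m)$ and $q=\lceil2^m/(\kappa\delta)\rceil$. Modify each $\mu_a$ in three steps.

1. Let $C$ be a most likely set. Replace every set $S$ of probability less than $\theta$ by $S\cup C$.
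2. With probability $\theta$, take the union of the resulting random set with an independent copy of it.
3. Round all probabilities down to multiples of $1/q$. Put the missing mass, at most $2^m/q$, on a set that was most likely before this rounding.

Write $g$ for the original function $g_a$ and $g'$ for the new one. A most likely set has probability at least $2^{-m}$. So each step multiplies the probability of containing a given machine by at most $1+4^m\theta$, and $g'(\{i\})\le(1+\varepsilon)g(\{i\})$.

We claim that
$$g'(T)\ge\min\{1,(1+\kappa)g(T)\}\quad\text{whenever }g(T)\ge\delta.\tag{4}$$
If $g(T)>1-\theta$, then every set disjoint from $T$ has probability less than $\theta$, and $C$ meets $T$. After step 1 the random set always meets $T$, and this remains true after steps 2 and 3.

Suppose instead that $g(T)\le1-\theta$. Step 1 does not decrease the probability $p$ of meeting $T$. Step 2 changes it to $p+\theta p(1-p)$, which is increasing in $p$. Thus
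$$g'(T)\ge(1+\theta^2)g(T)-2^m/q\ge(1+\kappa)g(T),$$
which proves (4).

Now set to zero every $x_i(v)<\delta$, and rescale $(x(v),z(v))$ to have sum 1. The scaling factor is at most $1/(1-m\delta)\le1+\kappa$. If the new sum $\sum_{i\in T}x_i(v)$ is positive, then $g_{a_j(v)}(T)\ge\delta$, so (4) gives feasibility. Finally, $\hat\pi(z)$ grows by a factor of at most $1+\kappa\le 1+\varepsilon$. □

**Theorem 2.** *For fixed $m$, $r$ and $\varepsilon$, Algorithm 1 runs in polynomial time and has ratio at most $(1+\varepsilon)\Gamma(m,r)+\varepsilon$ on instances of width $r$.*

---

**Algorithm 1:** Rounding by classes.

1. Put $k=\lceil m/\varepsilon\rceil$. Perform steps 2–5 for every choice of sets $G_1,\dots,G_m\subseteq X$ such that $|G_i|\le k$ and no resource of $G_i$ is forbidden on $i$.
2. Form an instance $J$. For each $i$, add $w_i(G_i)$ to $b_i$ and forbid every pair $(a,i)$ with $a\notin G_i$ and $w_i(a)>w_i(G_i)/k$. Then set $w_i(a)=0$ for $a\in G_i$.
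3. Solve (3) for $J$ and apply Lemma 3. Resources with the same distribution form a *class*. Perform steps 4–5 for every choice of a family $\mathcal F_C\subseteq2^{[m]}$ for each class $C$.
4. Minimize $L(p)$ over the placements $p$ of $J$ in which $p_a$ is supported on $\mathcal F_C$ for all $a\in C$. Take a basic optimal solution of this linear program, and skip the choice if it is infeasible.
5. Choose any $S_a$ in the support of each $p_a$. Assign each $v$ to a machine in $\bigcap_jS_{a_j(v)}$, and reject it if there is none.
6. Output the best solution found.

---

**Proof.** There are at most $(q+1)^{2^m}$ classes, so the running time is polynomial. Every solution of $J$ is a solution of the input, with no larger value there.

Fix an optimal solution. Consider the iteration in which $G_i$ consists of the $k$ heaviest resources held by machine $i$, or all of them if there are fewer. The optimal solution is feasible for $J$ with the same value, so $\mathrm{LP}(J)\le\mathrm{OPT}$. Every pair allowed in $J$ has weight at most $\mathrm{OPT}/k$.

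Define an instance $J'$ with the resources and machines of $J$. It has an element $(v,a'_1,\dots,a'_r)$, with resource tuple $(a'_1,\dots,a'_r)$, whenever each $a'_j$ lies in the class of $a_j(v)$. The penalty $\pi'$ of a set is $\pi$ of its projection to $V$, and this is a polymatroid function. Copying $x(v)$ and $z(v)$ from step 3 to all elements that project to $v$ gives
$$\mathrm{LP}(J')\le(1+\varepsilon)\mathrm{LP}(J).$$
By Definition 3, some placement $p^*$ of $J'$ satisfies
$$L(p^*)+\pi'(\mathrm{un}(p^*))\le(1+\varepsilon)\Gamma(m,r)\,\mathrm{OPT}.\tag{5}$$

Consider the iteration in which $\mathcal F_C$ is the union of the supports of $p^*_a$ over $a\in C$. Then $p^*$ is feasible in step 4, so $L(p)\le L(p^*)$. The linear program has one equation per resource and $m$ further constraints. Hence at most $m$ of the distributions $p_a$ are not point masses, and step 5 produces loads at most $L(p^*)+m\,\mathrm{OPT}/k$.

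If $v$ is rejected, each $S_{a_j(v)}$ lies in the support of $p^*_{a'_j}$ for some $a'_j$ in the class of $a_j(v)$. Then $(v,a'_1,\dots,a'_r)$ is unsafe for $p^*$. Thus $\pi(R)\le\pi'(\mathrm{un}(p^*))$, and (5) completes the proof. □

**Theorem 3.** *For fixed $m\ge2$, $r\ge1$ and $\varepsilon>0$, heterogeneous instances of width $r$ have no polynomial-time $(\Gamma(m,r)-\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. This holds even if the penalty is an explicit coverage function. Hence the threshold is $\Gamma(m,r)$.*

**Proof.** Fix an instance $I$, with $n$ elements, such that $\mathrm{MIX}(I)>(\Gamma(m,r)-\varepsilon)\mathrm{LP}(I)$. Let $(\mu,x,z)$ be a rational optimal solution of (3), with common denominator $q\ge2$.

Represent $\mu_a$ by a list of sets $S_a(1),\dots,S_a(q)$, each taken with probability $1/q$. Represent $(z(v),x(v))$ by a list $o_v(1),\dots,o_v(q)\in\{0\}\cup[m]$, whose first $qz(v)$ entries are 0 and in which each $i$ occurs $qx_i(v)$ times.

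Fix $v$ and $j$. Join $c\in[q]$ to $c'\in[q]$ if $o_v(c)\in\{0\}\cup S_{a_j(v)}(c')$. The inequalities in (3) imply Hall's condition for this bipartite graph. So there is a permutation $\sigma_{v,j}$ with
$$o_v(c)\in\{0\}\cup S_{a_j(v)}(\sigma_{v,j}(c))\quad\text{for all }c.\tag{6}$$

Let $V_c=\{v:z(v)\ge c/q\}$, so that $\hat\pi(z)=\frac1q\sum_{c=1}^q\pi(V_c)$. Define
$$\bar\pi(R)=\max_{v\in R}\pi(\{v':z(v')\ge z(v)\}),\qquad\bar\pi(\emptyset)=0.$$
Then $\bar\pi\ge\pi$, and $\bar\pi(R)\le\pi(V_c)$ for $R\subseteq V_c$. As a maximum of nonnegative element weights, $\bar\pi$ is a coverage function with nested resource sets.

Apply Theorem 1 with $q$ colors, tuples $h=(h_0,\dots,h_r)$ of length $r+1$, and a small $\eta$. Build an instance $I'$ as follows.

- The resources are the pairs $(a,\omega)\in X\times\Omega$, with weights $w_i(a)/|\Omega|$. Initial loads and forbidden machines are inherited from $I$.
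- The elements are the pairs $(v,h)\in V\times H$. The $j$th resource of $(v,h)$ is $(a_j(v),\sigma_{v,j}h_j)$.
- The penalty of a set $R'$ is $\frac1{|\Omega|}\sum_\omega\bar\pi(R'_\omega)$, where $R'_\omega=\{v:(v,h)\in R'\text{ for some }h\text{ with }h_0=\omega\}$.

This instance has width $r$, and its penalty is an explicit coverage function.

*Yes case.* Given $(v,h)$, let $c$ be the common color of the colored entries of $h$, or $c=1$ if there are none. Reject $(v,h)$ if $o_v(c)=0$, and otherwise assign it to machine $o_v(c)$.

By (6), no forbidden pair is used, and a resource $(a,\omega)$ with $\omega$ colored is held only by machines in $S_a(\chi(\omega))$. Also, $R'_\omega\subseteq V_{\chi(\omega)}$ for every colored $\omega$. Each color class has density at most $1/q$. With $M=\max_iw_i(X)+\pi(V)$, we get
$$\mathrm{OPT}(I')\le\mathrm{LP}(I)+\eta M.\tag{7}$$

*No case.* Take any solution of $I'$, with rejected set $R'$. Let $S(a,\omega)$ be the set of machines that hold $(a,\omega)$. Call $S$ *popular* for $a$ if $\{\omega:S(a,\omega)=S\}$ has density at least $\eta$. Let $p_a$ be the law of $S(a,\omega)$ for a uniform $\omega$, conditioned on being popular. The conditioning event has probability at least $1-2^m\eta$, so the largest load is at least $(1-2^m\eta)L(p)$.

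Let $v$ be unsafe for $p$, as witnessed by popular sets $S_1,\dots,S_r$. Put
$$B_0=\{\omega:v\notin R'_\omega\},\qquad B_j=\{\omega:S(a_j(v),\sigma_{v,j}\omega)=S_j\}\quad(j\in[r]).$$
The sets $B_1,\dots,B_r$ have density at least $\eta$. If $B_0$ did too, Theorem 1 would give $h\in H\cap(B_0\times\dots\times B_r)$. The element $(v,h)$ would then be accepted although no machine holds all its resources. So $B_0$ has density less than $\eta$.

It follows that $R'_\omega\supseteq\mathrm{un}(p)$ for at least a $1-n\eta$ fraction of the points $\omega$. Therefore
$$\mathrm{OPT}(I')\ge\big(1-(2^m+n)\eta\big)\mathrm{MIX}(I).\tag{8}$$

The instance $I$ is fixed. For a small enough constant $\eta$, the bound in (8) exceeds $\Gamma(m,r)-\varepsilon$ times the bound in (7). An algorithm with that ratio would distinguish the two cases, and Lemma 1 applies. □

**Theorem 4.** *Let $m\ge2$.*

1. *$\Gamma(m,1)=1/(1-(1-1/m)^m)$. This is also the threshold, in the sense of Definition 2, for additive loads on $m$ unrelated machines with a polymatroid penalty.*
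2. *For every $r\ge2$, $\Omega(m/\log m)\le\Gamma(m,r)\le m+1$.*

**Proof.** *Part 1, upper bound.* Put $\alpha=1-(1-1/m)^m$. Let $(\mu,x,z)$ be optimal for (3), and write $L=L(\mu)$. We may discard resources that no element needs. For each resource $a$, let $v_a$ be an element that needs $a$ and has the least value of $z$.

For $s\in[0,\alpha]$, define a placement as follows. If $z(v_a)\le s$, put $a$ on the single machine $i$ with probability $x_i(v_a)/(1-z(v_a))$. Otherwise put $a$ on no machine. Every unsafe element has $z(v)>s$, and the load of machine $i$ is
$$\ell_i(s)=b_i+\sum_{a:z(v_a)\le s}\frac{w_i(a)x_i(v_a)}{1-z(v_a)}.$$

We claim that $\int_0^\alpha\max_i\ell_i(s)\,ds\le L$. This is clear if $L=0$. Otherwise, let $s_i$ be a random variable that takes the value $z(v_a)$ with probability $w_i(a)x_i(v_a)/L$, for each $a$. It takes the value 0 with the remaining probability, which is at least $b_i/L$. Then
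$$\max_i\ell_i(s)\le L\cdot\mathbb E\max_i\frac{\mathbf 1[s\ge s_i]}{1-s_i}.$$
Fix the values $s_i$. Truncating them at $\alpha$ does not affect the integral over $[0,\alpha]$, so we may assume $s_1\le\dots\le s_m\le s_{m+1}=\alpha$. By the inequality of arithmetic and geometric means,
$$\int_0^\alpha\max_i\frac{\mathbf 1[s\ge s_i]}{1-s_i}\,ds=m-\sum_{i=1}^m\frac{1-s_{i+1}}{1-s_i}\le m-m(1-\alpha)^{1/m}=1.$$
This proves the claim. Averaging over $s\in[0,\alpha]$ gives $\mathrm{MIX}\le(L+\hat\pi(z))/\alpha$.

*Part 1, lower bound.* Now let $s_i=1-(1-1/m)^{i-1}$, $u_i=1/(1-s_i)$ and $u_0=0$. Take elements $v_1,\dots,v_m$, where $v_i$ needs its own resource, of weight $u_i$, allowed only on machine $i$. Let $\pi(R)=\max_{v_i\in R}(u_m-u_{i-1})$ for $R\neq\emptyset$.

If $v_i$ is the first unsafe element, the largest load is at least $u_{i-1}$ and the penalty is $u_m-u_{i-1}$. If no element is unsafe, the largest load is $u_m$. So $\mathrm{MIX}\ge u_m$.

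On the other hand, $z(v_i)=s_i$ is feasible with all loads equal to 1. Since $(s_{i+1}-s_i)u_i=1/m$,
$$\mathrm{LP}\le1+\sum_{i=1}^{m-1}(s_{i+1}-s_i)(u_m-u_i)=\frac1m+s_mu_m=\alpha u_m.$$

Additive loads have width 1. Conversely, in an instance of width 1, we can merge all elements that need the same resource. This gives additive loads, preserves the optimum, and keeps a coverage penalty a coverage function. So the two classes have the same threshold.

*Part 2.* The upper bound was shown after Definition 3. Padding tuples by repetitions preserves LP and does not decrease MIX. So it suffices to prove the lower bound for $r=2$ and large $m$.

The resources are the subsets $K\subseteq[m]$, with $w_i(K)=2^{-m}$ for $i\in K$ and $w_i(K)=m2^{-m}$ otherwise. The elements are the pairs $(K,K')$ with $|K\cap K'|\ge m/8$. Every nonempty set has penalty 1.

Let $Y$ be the set of outcomes of $l=\lceil16\ln m\rceil$ independent uniform draws from $[m]$, and let $\delta=m^{-2}$. Let $\mu_K$ give $[m]$ with probability $\delta$, and $K\cap Y$ otherwise.

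For an element $(K,K')$, couple the two parts of mass $1-\delta$ by using the same $Y$. The disjoint pairs $(S,S')$ then have total mass at most $(7/8)^l\le\delta$. Replace each such pair by the two pairs $(S,[m])$ and $([m],S')$, each with the same mass as before. Put the remaining mass on $([m],[m])$. This couples $\mu_K$ and $\mu_{K'}$ so that the two sets always intersect. Taking for $x$ the law of their least common machine, and $z=0$, gives
$$\mathrm{LP}\le l/m+\delta m=(l+1)/m.$$

Choose an absolute constant $c\in(0,1/10)$ such that the number $N$ of subsets of $[m]$ of size at most $10cm$ is at most $e^{m/100}$. Suppose that $\mathrm{MIX}<c$. Then some placement $p$ has $L(p)<c$ and no unsafe element.

Choose $S(K)$ in the support of $p_K$ to minimize $|S\cap K|+m|S\setminus K|$. The mean of this minimum over a uniform $K$ is at most the sum of the loads, which is less than $cm$. So at least $9/10$ of the sets $K$ satisfy $S(K)\subseteq K$ and $|S(K)|\le10cm$. For at least $8/10$ of the sets $K$, it also holds that $\{K':S(K')=S(K)\}$ has density at least $1/(10N)$.

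Hence some $K$ and its complement $\bar K$ both have these properties, and $S(K)\cap S(\bar K)=\emptyset$. Two independent uniform sets $K_1,K_2$ satisfy $S(K_1)=S(K)$ and $S(K_2)=S(\bar K)$ with probability at least $e^{-m/50}/100$. By the Chernoff bound, $|K_1\cap K_2|<m/8$ has probability at most $e^{-m/32}$. For large $m$, some element $(K_1,K_2)$ is therefore unsafe, a contradiction. Thus $\Gamma(m,2)\ge cm/(l+1)$. □

## 5. Homogeneous Setting

In this section, all weights equal 1, and there are no initial loads or forbidden pairs. The common load function $f(A)$ is the number of resources needed by $A$.

**Definition 4.** A family of subsets of $[m]$ is *$r$-wise intersecting* if any $r$ of its members, not necessarily distinct, have a common point. Let $\lambda(m,r)$ be the minimum of $\max_i\Pr_{S\sim p}[i\in S]$ over all distributions $p$ whose support is $r$-wise intersecting.

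For fixed $m$ and $r$, an optimal $p$ is found by solving a constant number of linear programs. We write $\lambda=\lambda(m,r)$. Since the sets in the support are nonempty, $m\lambda\ge1$.

**Theorem 5.** *For fixed $m$, $r$ and $\varepsilon$, Algorithm 2 runs in polynomial time and has ratio at most $m\lambda+\varepsilon$ on homogeneous unit-weight instances of width $r$.*

---

**Algorithm 2:** Assignment by an intersecting family.

1. Try every way of putting at most $m2^m/\varepsilon$ resources on sets of machines. In each trial, assign every element to a machine that has all its resources, and reject it if there is none.
2. Find a set $R$ that minimizes $\lambda f(V\setminus R)+\pi(R)$, and let $N=f(V\setminus R)$.
3. Let $p$ attain $\lambda$. Split the $N$ resources needed by $V\setminus R$ arbitrarily into groups $X_S$, for $S$ in the support of $p$, with $|X_S|\le\lceil p(S)N\rceil$.
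4. Put $X_S$ on every machine in $S$. Assign each element of $V\setminus R$ to a machine that has all its resources.
5. Output the best solution found in steps 1 and 4.

---

**Proof.** Step 2 minimizes a submodular function, as in [7], so the running time is polynomial. Step 4 is possible because the support of $p$ is $r$-wise intersecting.

Let an optimal solution have largest load $L^*$ and rejected set $R^*$. It uses $f(V\setminus R^*)\le mL^*$ resources. If $L^*\le2^m/\varepsilon$, step 1 finds an optimal solution. Otherwise, the solution of step 4 has value at most
$$\lambda N+2^m+\pi(R)\le\lambda f(V\setminus R^*)+\varepsilon L^*+\pi(R^*)\le(m\lambda+\varepsilon)\mathrm{OPT}.\qquad\square$$

**Theorem 6.** *For fixed $m,r\ge2$ and $\varepsilon>0$, homogeneous unit-weight instances of width $r$ have no polynomial-time $(m\lambda(m,r)-\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. This holds even when the elements are the edges of a simple $r$-uniform hypergraph and rejection is not allowed. Hence the threshold is $m\lambda(m,r)$.*

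**Proof.** Apply Theorem 1 with $q=m$ and a small $\eta$. The resources are the points of $\Omega$. The elements are the sets of $r$ distinct points that form a tuple of $H$. Rejection is excluded by a large penalty on every nonempty set.

In the Yes case, assign each element to the color of its colored points, or arbitrarily if it has none. Machine $i$ then holds only uncolored points and points of color $i$. Hence
$$\mathrm{OPT}\le(1/m+\eta)|\Omega|.$$

In the No case, take any assignment, and let $S(\omega)$ be the set of machines that hold $\omega$. Let $\mathcal F$ consist of the sets $S$ for which $\{\omega:S(\omega)=S\}$ has density at least $2r\eta$.

We claim that $\mathcal F$ is $r$-wise intersecting. Let $S_1,\dots,S_r\in\mathcal F$. Since $\lceil\eta|\Omega|\rceil\le2\eta|\Omega|$, there are pairwise disjoint sets $B_j\subseteq\{\omega:S(\omega)=S_j\}$ of density at least $\eta$. By Theorem 1, some element has one point in each $B_j$. Its machine lies in every $S_j$, which proves the claim.

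At least a $1-2^{m+1}r\eta$ fraction of the points have $S(\omega)\in\mathcal F$. Applying Definition 4 to the distribution of $S(\omega)$ over these points gives
$$\mathrm{OPT}\ge\lambda(1-2^{m+1}r\eta)|\Omega|.$$
The ratio of the two bounds tends to $m\lambda$ as $\eta\to0$, and Lemma 1 applies. □

Theorems 5 and 6 turn classical facts about intersecting families into statements about approximability. We include the short derivations.

**Corollary 1.** *Let $m,r\ge 2$, and let $\rho(m,r)=m\lambda(m,r)$. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, this is the infimum of the polynomial-time ratios for homogeneous unit-weight instances of width $r$. It has the following properties.*

1. *If $r\ge m$, then $\rho(m,r)=m$.*
2. *For fixed $r$ and $m\to\infty$, $m^{1-1/r}\le\rho(m,r)\le(1+o(1))m^{1-1/r}$.*
3. *If $m=k^2+k+1$ with $k\ge2$, then $\rho(m,2)\ge k+1$, with equality if and only if a projective plane of order $k$ exists.*

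**Proof.** Let $p$ attain $\lambda$.

For part 1, suppose every machine is missed by some set in the support of $p$. Then at most $m\le r$ of these sets have empty intersection, which is impossible. So $\lambda=1$.

For part 2, $r$ independent samples from $p$ always share a machine, so $1\le m\lambda^r$. For the upper bound, let $k$ be the largest prime with $(k+1)^r\le m$. Then $k=(1-o(1))m^{1/r}$. The projective space $\mathrm{PG}(r,k)$ has at most $m$ points, and any $r$ of its hyperplanes meet. Each point lies on less than a $1/k$ fraction of the hyperplanes, so $\lambda\le1/k$.

For part 3, suppose that $\lambda\le(k+1)/m$. Every $S$ in the support satisfies
$$1\le\mathbb E_{S'\sim p}|S\cap S'|\le\lambda|S|,$$
so $|S|\ge m/(k+1)>k$. Thus $k+1\le\mathbb E|S|\le m\lambda\le k+1$. This shows that $\rho(m,2)\ge k+1$, and that in the case of equality all sets in the support have size $k+1$.

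In that case, the weights $p(S)/\lambda$ form a fractional matching of total weight $m/(k+1)>k$. Füredi [23] proved that, for $k\ge2$, an intersecting family of $(k+1)$-sets with a fractional matching of weight greater than $k$ contains the lines of a projective plane of order $k$. Conversely, the uniform distribution on the lines of such a plane gives $\lambda\le(k+1)/m$. □

For example, the threshold for graphs is 3 on seven machines and 4 on thirteen machines. On 157 machines, it is 13 if and only if a projective plane of order 12 exists.

## 6. Conclusions and Future Work

For a fixed number of machines and fixed width, and assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we have determined the approximability of load balancing with explicit coverage loads and a submodular penalty in two settings. The threshold is the gap $\Gamma(m,r)$ for heterogeneous loads, and the extremal quantity $m\lambda(m,r)$ for homogeneous unit-weight loads. For graphs, these grow as $m^{1-o(1)}$ and $\sqrt m$, respectively.

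Three questions remain. First, our reductions from bipartite expansion run in polynomial time, so NP-hardness of that problem with constant parameters would give all our lower bounds under $\mathrm P\ne\mathrm{NP}$. Second, for $r\ge2$ we have evaluated $\Gamma(m,r)$ only up to a factor of $O(\log m)$. Third, the exact homogeneous threshold for arbitrary resource weights is open, because a few heavy resources need not split in the proportions that an optimal intersecting family requires.

## References

1. Graham, R.L. Bounds for certain multiprocessing anomalies. *Bell Syst. Tech. J.* **1966**, *45*, 1563–1581.
2. Horowitz, E.; Sahni, S. Exact and approximate algorithms for scheduling nonidentical processors. *J. ACM* **1976**, *23*, 317–327.
3. Lenstra, J.K.; Shmoys, D.B.; Tardos, É. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* **1990**, *46*, 259–271.
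4. Bartal, Y.; Leonardi, S.; Marchetti-Spaccamela, A.; Sgall, J.; Stougie, L. Multiprocessor scheduling with rejection. *SIAM J. Discrete Math.* **2000**, *13*, 64–78.
5. Svitkina, Z.; Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* **2011**, *40*, 1715–1737.
6. Wei, K.; Iyer, R.; Wang, S.; Bai, W.; Bilmes, J. Mixed robust/average submodular partitioning: Fast algorithms, guarantees, and applications. In *Proceedings of NIPS*, 2015.
7. Liu, X.; Xing, P.; Li, W. Approximation algorithms for the submodular load balancing with submodular penalties. *Mathematics* **2020**, *8*, 1785.
8. Yakunin, A.; Kupavskii, A.; Sushin, A.; Moiseev, S. Near-optimal edge partitioning via intersecting families. arXiv:2505.18026, 2025.
9. Maheri, J.; Krishnan Namboodiri, K.K.; Elia, P. Universal and asymptotically optimal data and task allocation in distributed computing. arXiv:2601.05873, 2026.
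10. Naor, M.; Wool, A. The load, capacity, and availability of quorum systems. *SIAM J. Comput.* **1998**, *27*, 423–447.
11. Mills, W.H. Covering designs I: Coverings by a small number of blocks. *Ars Combin.* **1979**, *8*, 199–315.
12. Dobzinski, S.; Vondrák, J. From query complexity to computational complexity. In *Proceedings of STOC*, 2012.
13. Kumar, A.; Manokaran, R.; Tulsiani, M.; Vishnoi, N.K. On the optimality of a class of LP-based algorithms. arXiv:0912.1776, 2009.
14. Mizutani, R. An approximation algorithm for monotone submodular cost allocation. arXiv:2511.00470, 2025.
15. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
16. Bansal, N.; Khot, S. Optimal long code test with one free bit. In *Proceedings of FOCS*, 2009.
17. Manurangsi, P. Inapproximability of maximum edge biclique, maximum balanced biclique and minimum k-cut from the Small Set Expansion Hypothesis. In *Proceedings of ICALP*, 2017.
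18. Ghoshal, S.; Lee, E. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667, 2023.
19. Khot, S.; Saket, R. Hardness of bipartite expansion. In *Proceedings of ESA*, LIPIcs 57, 2016; pp. 55:1–55:17.
20. Raghavendra, P.; Steurer, D.; Tulsiani, M. Reductions between expansion problems. In *Proceedings of CCC*, 2012.
21. Khot, S.; Regev, O. Vertex cover might be hard to approximate to within 2 − ε. *J. Comput. Syst. Sci.* **2008**, *74*, 335–349.
22. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* **1986**, *32*, 445–446.
23. Füredi, Z. Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica* **1981**, *1*, 155–162.
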